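\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{problem}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\f}{\bm f}
\newcommand{\df}{\dot{\bm f}}
\newcommand{\q}{\bm q}
\newcommand{\dqv}{\dot{\bm q}}
\newcommand{\bb}{\bm b}
\newcommand{\cc}{\bm c}
\newcommand{\uu}{\bm u}
\newcommand{\du}{\dot{\bm u}}
\newcommand{\nn}{\bm\nu}
\newcommand{\dpR}[1]{\dot{\bm p}_{R#1}}

\title{An Area-Law Proof that Three Non-stopping Carriers
Can Hold a Cable-Suspended Load at Rest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a simpler proof of a theorem of Gabellieri and Franchi:
three flying carriers can keep a cable-suspended rigid load at rest without
ever stopping, if the attachment points are not aligned and none of the
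weight-balancing cable forces is parallel to their plane. The proof consists
of one identity and the Cauchy--Schwarz inequality. Along the sinusoidal
motions of the theorem, the triple product of a cable force, its derivative,
and its mean value is a nonzero constant. This shows at once that the cable is
taut and that the carrier's speed has a positive lower bound, which is obtained
in closed form. The same computation shows that the condition on the
weight-balancing forces can be dropped when large enough internal forces are
allowed. As in the original model, carrier dynamics and collisions are not
considered.
\end{abstract}

\section{Introduction}\label{sec:intro}
A team of aerial robots can position and orient a load by means of
cables~\cite{michael}. The robots are usually multirotors, which hover whenever
the load has to stay in place. Fixed-wing vehicles can stay airborne for
longer~\cite{leutenegger} and have been considered for towing
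payloads~\cite{williams}, but they have to keep moving even when the load must
not.

Gabellieri and Franchi~\cite{GF} showed that the two requirements can be
reconciled. Their main result~\cite[Fact~3]{GF} states that, under a
nondegeneracy condition, out-of-phase sinusoidal internal forces keep three
carriers in motion while the load is at rest. The construction was extended to
$n\geq3$ carriers in~\cite{cyclic}. Later work treats moving
loads~\cite{girardello}, the manifold of admissible forces~\cite{vangoor}, and
cables of variable length~\cite{variable}.

The proof in~\cite{GF} bounds the derivative of each cable force from below. It
then transfers this bound to the carrier through the extreme values of the
angle between the force and its derivative. The proof in~\cite[Lemma~1 and
Prop.~1]{cyclic} has the same plan, and~\cite[Sec.~III-C]{vangoor} tests the
same two vectors for parallelism along randomly chosen ellipses. The shortest
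version known to us is in~\cite[Lemma~2 and Thm.~1]{variable}, and it applies
to fixed lengths as well. It has four steps: the force stays off a certain
plane; its derivative never vanishes, because two sinusoids have no common
zero; the derivative lies in the plane, and so is not parallel to the force;
and the speed, being positive, continuous, and periodic, has a positive minimum.

Here, a single conserved quantity replaces these four steps. The proof locates
no zeros, estimates no angles, and uses no compactness argument. Its
ingredients are classical. Harmonic motion on an ellipse sweeps area about the
center at a constant rate~\cite[Book~I, Props.~1 and~10]{newton}, and carrying
a planar motion to a sphere by central projection is the basic device of
Appell's projective dynamics, see~\cite{albouy}. The trajectories themselves
are those of~\cite{GF}. What is new, to our knowledge, is the use of the area
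law to prove that they never stop.

This paper contributes (i) a short proof of~\cite[Fact~3]{GF}, valid for every
offset, amplitude, frequency, and phase allowed there; (ii) a closed-form lower
bound on the speeds, which the proof yields with no further work; and (iii) for
non-aligned attachment points, the exact amplitude above which the same
sinusoids work at the poses excluded in~\cite{GF}. Items (i) and (ii) require
only Proposition~\ref{prop:speed} and Fact~\ref{fact:main}.

Section~\ref{sec:model} recalls the model, and Sec.~\ref{sec:analysis} contains
the proofs. Two examples are worked out in Sec.~\ref{sec:num}, and
Sec.~\ref{sec:concl} closes the paper.

\section{Problem Statement}\label{sec:model}
\subsection{Mathematical background}
We use the model of~\cite{GF}, with all vectors written in the world frame. A
rigid load of mass $m_L$ is at rest at a given pose, with center of mass at
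$\bm p_L$. It hangs from $n$ massless cables. Cable $i$ has fixed length
$L_i>0$, is attached at the point $B_i$ of position $\bm p_L+\bb_i$, and exerts
the force $\f_i$ on the load. It is \emph{taut} when $\f_i\neq\bm0$. In that
case its tension, its direction, and the position of its carrier are
\begin{equation}\label{eq:kin}
T_i=\|\f_i\|,\quad \q_i=\f_i/T_i,\quad
\bm p_{Ri}=\bm p_L+\bb_i+L_i\q_i .
\end{equation}
The carriers are assumed able to follow these positions, and collisions are not
modeled. The load remains at rest exactly when
\begin{equation}\label{eq:eq}
\textstyle\sum_i\f_i=m_Lg\,\bm e_3,\qquad \sum_i\bb_i\times\f_i=\bm0
\end{equation}
at all times, where $\bm e_3$ is the upward unit vector.

When~\eqref{eq:eq} is solvable, $(\f_{01},\dots,\f_{0n})$ denotes its
least-norm solution, which is the one given by the pseudo-inverse of the grasp
matrix in~\cite{GF}. It is always solvable if the $B_i$ are not
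aligned.\footnote{If $(\bm v,\bm\omega)$ is orthogonal to all values of the
left-hand sides of~\eqref{eq:eq}, then $\bm v+\bm\omega\times\bb_i=\bm0$ for
all $i$. Thus $\bm\omega$ is parallel to every $\bb_i-\bb_j$, which forces
$\bm\omega=\bm0$ and then $\bm v=\bm0$.}

Let $\bb_{ij}=(\bb_i-\bb_j)/\|\bb_i-\bb_j\|$. Adding $\lambda\bb_{ij}$ to
$\f_i$ and $\lambda\bb_{ji}$ to $\f_j$ preserves~\eqref{eq:eq}, since these two
forces are opposite and act along the same line. The scalar $\lambda$ is called
an \emph{internal force}~\cite{yoshikawa}. For $n=3$, placing one internal
force on each side of the triangle gives the parametrization used
in~\cite{GF},
\begin{equation}\label{eq:forces}
\f_i=\f_{0i}+\lambda_i\bb_{ij}+\lambda_k\bb_{ik}.
\end{equation}
Here and below, $(i,j,k)$ is one of $(1,2,3)$, $(2,3,1)$, $(3,1,2)$. The
forces~\eqref{eq:forces} satisfy~\eqref{eq:eq} for all values of the
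$\lambda_i$.

\subsection{Keeping the load at rest with non-stop flights}
\begin{problem}[\cite{GF}]\label{prob}
Find continuously differentiable cable forces, with bounded internal forces,
and a constant $\underline v>0$ such that, for all $t\geq0$,
equation~\eqref{eq:eq} holds, all cables are taut, and
\[
\|\dpR i(t)\|\geq\underline v,\qquad i=1,\dots,n.
\]
\end{problem}

\section{Non-stop Flight Analysis}\label{sec:analysis}
Our only tool is the standard formula for the rate at which a vector turns.

\begin{prop}\label{prop:speed}
If the load is at rest and cable $i$ is taut, then
\begin{equation}\label{eq:speed}
\|\f_i\times\df_i\|=T_i^2\,\|\dpR i\|/L_i .
\end{equation}
\end{prop}
\begin{proof}
From $\f_i=T_i\q_i$ we get $\f_i\times\df_i=T_i^2\,\q_i\times\dqv_i$. The unit
vector $\q_i$ is orthogonal to $\dqv_i$, and $\dqv_i=\dpR i/L_i$
by~\eqref{eq:kin}.
\end{proof}

For completeness we first recover the two impossibility results of~\cite{GF},
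following the ideas given there. They are not used for three carriers.

\subsection{1-carrier case}
\begin{fact}
Problem~\ref{prob} has no solution for $n=1$.
\end{fact}
\begin{proof}
By~\eqref{eq:eq}, $\f_1$ is constant. By~\eqref{eq:kin}, so is $\bm p_{R1}$.
\end{proof}

\subsection{2-carrier case}
\begin{fact}
Problem~\ref{prob} has no solution for $n=2$ and $B_1\neq B_2$.
\end{fact}
\begin{proof}
Suppose it has one. Two solutions of~\eqref{eq:eq} differ by a pair
$(\bm z,-\bm z)$ with $\bb_{12}\times\bm z=\bm0$, so
$\f_1=\f_{01}+\lambda\bb_{12}$. The constant
$d=\|\f_{01}\times\bb_{12}\|=\|\f_1\times\bb_{12}\|$ is at most $T_1$,
and~\eqref{eq:speed} gives $\underline v\leq L_1d\,|\dot\lambda|/T_1^2$. Hence
$d>0$ and $|\dot\lambda|\geq d\,\underline v/L_1$ at all times. By the mean
value theorem $\lambda$ is unbounded, a contradiction.
\end{proof}

\subsection{3-carrier case}
As in~\cite{GF}, let $B_1,B_2,B_3$ be non-aligned. Then
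$P=\operatorname{span}\{\bb_{ij},\bb_{ik}\}$ is a plane, the same for each $i$,
and $\nn_i=\bb_{ij}\times\bb_{ik}$ is a nonzero normal to it. Consider the
internal forces
\begin{equation}\label{eq:cos}
\lambda_i(t)=\mu_i+A\cos\theta_i,\qquad \theta_i=\psi t+\Phi_i,
\end{equation}
with $A>0$, $\psi>0$, and any real offsets $\mu_i$. The mean value of $\f_i$ is
then $\cc_i=\f_{0i}+\mu_i\bb_{ij}+\mu_k\bb_{ik}$. The main result of~\cite{GF},
with an explicit constant added, reads as follows.

\begin{fact}\label{fact:main}
Let $n=3$, let the $B_i$ be non-aligned, and let $\f_{0i}\notin P$ for every
$i$. Then every choice~\eqref{eq:cos} whose phases are pairwise distinct modulo
$\pi$ solves Problem~\ref{prob}, which thus has infinitely many solutions. For
all $t$,
\begin{equation}\label{eq:bound}
\|\dpR i(t)\|\geq\frac{L_i\,|K_i|}{\|\cc_i\|\,(\|\cc_i\|+2A)^2}>0,
\end{equation}
where $K_i=A^2\psi\,\sin(\Phi_i-\Phi_k)\,(\f_{0i}\cdot\nn_i)$.
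\end{fact}
\begin{proof}
The $\lambda_i$ are bounded, and the forces~\eqref{eq:forces}
satisfy~\eqref{eq:eq}. Write $\f_i=\cc_i+\uu_i$, where
$\uu_i=A(\cos\theta_i\,\bb_{ij}+\cos\theta_k\,\bb_{ik})$. The subtraction
formula for the sine gives the area law
\begin{equation}\label{eq:area}
\uu_i\times\du_i=A^2\psi\,\sin(\Phi_i-\Phi_k)\,\nn_i .
\end{equation}
A triple product containing $\cc_i$ twice is zero, and
$\cc_i\cdot\nn_i=\f_{0i}\cdot\nn_i$. Therefore, at all times,
\begin{equation}\label{eq:key}
\boxed{\;\cc_i\cdot(\f_i\times\df_i)=\cc_i\cdot(\uu_i\times\du_i)=K_i .\;}
\end{equation}
Each factor of $K_i$ is nonzero by hypothesis. So $\cc_i\neq\bm0$ and
$\f_i\neq\bm0$, and the cable is taut. The Cauchy--Schwarz inequality
and~\eqref{eq:speed} turn~\eqref{eq:key} into
\[
|K_i|\leq\|\cc_i\|\,T_i^2\,\|\dpR i\|/L_i ,
\]
and~\eqref{eq:bound} follows because $T_i\leq\|\cc_i\|+2A$.
\end{proof}

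\begin{remark}
Fact~\ref{fact:main} contains all of~\cite[Fact~3]{GF}. The offsets are written
$\lambda_i(0)$ there, and the phases are distinct points of $(0,\pi)$, hence
distinct modulo $\pi$. Since $|\lambda_i-\mu_i|\leq A$ and $A$ may be
arbitrarily small, the internal forces can be kept between any prescribed
limits $\underline\lambda<\overline\lambda$.
\end{remark}

\begin{remark}
The proof looks at one cable at a time. It applies unchanged to $n\geq3$ cables
ordered in a cycle, with $j=i+1$ and $k=i-1$ modulo $n$ in~\eqref{eq:forces},
provided that $\f_{0i}\cdot\nn_i\neq0$ and $\sin(\Phi_i-\Phi_k)\neq0$ for all
$i$. This is the construction of~\cite[Prop.~1]{cyclic}, which therefore also
obeys~\eqref{eq:bound}.
\end{remark}

\subsection{Degenerate situations with three carriers}
The constant $K_i$ can vanish in two ways. If $\sin(\Phi_i-\Phi_k)=0$, then
$\df_i=\bm0$ whenever $\theta_i\in\pi\mathbb Z$. At those instants carrier $i$
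stops, as observed in~\cite{GF}, unless its cable is slack. The other way is
$\f_{0i}\in P$. This case is excluded in~\cite{GF}, and the area law settles it
too.

\begin{fact}\label{fact:deg}
Let $n=3$, let the $B_i$ be non-aligned, and let the internal forces
be~\eqref{eq:cos}. Suppose $\f_{0i}\in P$ for some $i$, and write
$\cc_i=x\,\bb_{ij}+y\,\bb_{ik}$ and $\delta=\Phi_i-\Phi_k$. Then cable $i$ is
always taut, with its carrier's speed bounded away from zero, if and only if
\begin{equation}\label{eq:threshold}
A\,|\sin\delta|>\rho:=\sqrt{x^2+y^2-2xy\cos\delta}.
\end{equation}
\end{fact}
\begin{proof}
Identity~\eqref{eq:area} holds for all phases and all $\f_{0i}$. Adding
$\cc_i\times\du_i$ to it gives
\[
\f_i\times\df_i=A\psi\,(A\sin\delta+y\sin\theta_i-x\sin\theta_k)\,\nn_i .
\]
The sinusoid $y\sin\theta_i-x\sin\theta_k$ has range $[-\rho,\rho]$.
If~\eqref{eq:threshold} holds, $\|\f_i\times\df_i\|$ is therefore bounded away
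from zero. Then $\f_i\neq\bm0$, and the speed bound follows
from~\eqref{eq:speed} and $T_i\leq\|\cc_i\|+2A$. If~\eqref{eq:threshold} fails,
$\f_i\times\df_i$ vanishes at some instant. At that instant either the cable is
slack or, by~\eqref{eq:speed}, the carrier stops.
\end{proof}

\begin{remark}
The number $\rho$ does not depend on $A$. Take phases pairwise distinct modulo
$\pi$, apply Fact~\ref{fact:deg} to the cables with $\f_{0i}\in P$, and apply
the proof of Fact~\ref{fact:main} to the others. It follows that, with three
non-aligned attachment points, \eqref{eq:cos} solves Problem~\ref{prob} at
\emph{every} pose once $A$ is large enough. Such an amplitude may exceed
prescribed force limits. Moreover, a cable with $\f_{0i}\in P$ then makes full
turns in the plane of the attachment points, which a real load may obstruct.
For a force ellipse centered at the origin, corresponding to $\cc_i=\bm0$, the
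absence of stops was already noted in~\cite[Sec.~III-C]{vangoor}.
\end{remark}

\section{Numerical Results}\label{sec:num}
The values below come from closed formulas, not from simulation. As
in~\cite{GF}, take $m_L=1$~kg, $L_i=0.8$~m, $A=1.2$~N, and $\psi=2$~rad/s. Let
the $B_i$ form an equilateral triangle centered at the center of mass, so that
$\f_{0i}=h\bm e_3$ with $h=m_Lg/3=3.27$~N. Choose $\mu_i=0$ and phases $0$,
$2\pi/3$, $4\pi/3$. Then
\[
\|\uu_i\|^2=A^2(\cos^2\theta_i+\cos\theta_i\cos\theta_k+\cos^2\theta_k)
=\tfrac34A^2 .
\]
By~\eqref{eq:area}, $\uu_i$ runs at angular rate $\psi$ around a circle of
radius $r=\sqrt3A/2$.

If the triangle is horizontal, then $|K_i|=hr^2\psi$, and~\eqref{eq:bound}
guarantees the speed $L_i\psi r^2/(h+2A)^2\approx0.054$~m/s. The true speed is
the constant $L_i\psi r/\sqrt{h^2+r^2}\approx0.485$~m/s, so the bound is
conservative.

If the triangle is vertical, all three $\f_{0i}$ lie in $P$. Here
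$\rho^2=x^2+xy+y^2=\|\cc_i\|^2=h^2$, and~\eqref{eq:threshold} becomes $r>h$.
The amplitude $1.2$~N therefore fails, and the flights are non-stop exactly
when $A>2h/\sqrt3\approx3.78$~N.

\section{Conclusions and Future Work}\label{sec:concl}
The three-carrier theorem of~\cite{GF} follows from the conserved triple
product~\eqref{eq:key}. The hypotheses of the theorem make this constant
nonzero, and its size bounds the speed of each carrier from below. For
non-aligned attachment points, the underlying area law also decides which
sinusoids~\eqref{eq:cos} work when the constant is zero.

Since~\eqref{eq:bound} is explicit, it could be used as a constraint when
tuning the offsets, amplitude, and phases. Combining it with limits on
curvature and with collision avoidance remains to be done.

\end{document}
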